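# Paths through Ordered Waypoints with a Single Local Optimum: Minimum-Acceleration Splines, and Minimum-Time Paths with Waypoints a Braking Radius Apart

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a particle must visit waypoints in a given order, choosing the time spent between them is a nonconvex problem that is usually left to a local solver. This paper proves, for two costs and in every dimension, that there is only one local optimum. Each end of the path is at rest or has free velocity, or else the path is closed. The first cost is travel time under $L_2$ bounds $v_m$ on velocity and $a_m$ on acceleration. If consecutive waypoints are at least one braking radius $v_m^2/(2a_m)$ apart, the local minimizer is unique and solves an explicit convex program. The second cost is travel time plus the integral of squared acceleration, with no bounds. Here consecutive waypoints need only be distinct: the time allocation has exactly one stationary point, and the Hessian there is positive definite. The only excluded case is two free ends with the waypoints in order along a line. This removes the restrictions on the data from Scherer's uniqueness theorem for best parametric cubic spline interpolation.

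## I. Introduction and Related Work

This paper asks when a locally optimal path through a sequence of waypoints is globally optimal. Baez, Zhao, Abdurahiman, Navkar, and Becker [1] compute planar paths between two states under $L_2$ (Euclidean) bounds on velocity and acceleration, using at most two constant thrusts. They treat non-zero final velocities because these are needed to pass through waypoints, which leaves the question of what the velocities should be. Carozza, Johnson, and Morgan [2] answered it numerically for a baserunner, with no velocity bound. As [1] observes, that computation finds a local minimum, and [1] proposes finding the optimum with velocity constraints as future work. Johnson [3] reduces the problem between two states, again without a velocity bound, to a two-parameter search. Recent minimum-time planners for many waypoints or regions use gradient steps [4] or alternating convex restrictions [5].

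The same question arises for smooth trajectories. Polynomial planners minimize the integral of a squared derivative, and adjust the durations of the pieces by local optimization [6], [7]. For the second derivative this is *best parametric cubic spline interpolation*, posed by Töpfer [8]. Marin [9] solved it for scalar data. For vector data, Scherer and Smith [10] proved existence, and Scherer [11] proved uniqueness under restrictions on the data. Kozera and Noakes [12] study the nonconvexity of the cost. To our knowledge, uniqueness for arbitrary vector data has remained open.

Convexity is known in neighboring problems. Timing a fixed geometric path is a convex program [13]. Shortest curvature-bounded paths through well-separated points reduce to a family of convex programs [14]. Our first proof relaxes an equality and shows that the relaxation is tight, in the manner of lossless convexification [15]. Our second uses Legendre's classical device of adding a telescoping quadratic form to a second variation. The main work is finding a form that succeeds for all data.

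### A. Problem statement

The waypoints are $p_0,\dots,p_n\in\mathbb R^D$, with $d_i=p_i-p_{i-1}\ne0$, and $|\cdot|$ is the Euclidean norm. A path $p$ has absolutely continuous velocity $v=\dot p$ and acceleration $u=\dot v$. *Leg* $i$ runs from $p_{i-1}$ to $p_i$ and takes time $t_i>0$. The total time is $T=\sum t_i$.

Under the *standard end conditions*, each end is either at rest or has free velocity, or else the path is closed, meaning $p_n=p_0$ and $v(T)=v(0)$.

**Problem A.** Minimize $T$ subject to $|u|\le a_m$ and $|v|\le v_m$. The number of control changes is not restricted. A path is a *local minimizer* if no admissible path with nearby durations and uniformly nearby velocities is faster. Velocities are compared after rescaling each leg to $[0,1]$.

**Problem B.** For $t=(t_1,\dots,t_n)$, let $E(t)$ be the least value of $\int_0^T|u|^2$ over paths with these durations. It is attained by a cubic spline. Given $\gamma>0$, minimize $J(t)=\gamma T+E(t)$ over $(0,\infty)^n$.

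### B. Results

Let $K=(1+\sqrt{33})/16<0.422$. Since $K<1/2$, the spacing condition below holds whenever consecutive waypoints are a braking radius apart.

**Theorem 1.** *Assume the standard end conditions and $|d_i|>Kv_m^2/a_m$ for all $i$. Then Problem A has exactly one local minimizer, which is its global minimizer. Its durations $t_i$ and rescaled velocities $V_i:[0,1]\to\mathbb R^D$, with $y_i=1/t_i$, are the unique solution of the convex program*

$$
\begin{aligned}
\text{minimize }\ &\textstyle\sum_i t_i\\
\text{subject to }\ &|V_i'|\le a_mt_i,\quad |V_i|\le v_m,\quad V_i(1)=V_{i+1}(0),\\
&\textstyle\int_0^1V_i=y_id_i,\quad y_i\ge 1/t_i,\quad t_i>0,
\end{aligned}\tag{1}
$$

*with the same end conditions. The conclusions also hold if one or both ends have a prescribed velocity of norm less than $v_m$, provided the leg at each such end has $|d_i|\ge5v_m^2/a_m$.*

**Theorem 2.** *Assume the standard end conditions. If both ends are free, assume that the $d_i$ do not all point in the same direction. Then $J$ has exactly one stationary point. It is the global minimizer, and the Hessian of $J$ there is positive definite. Likewise, for each fixed $T>0$, the restriction of $E$ to $\{t_i>0,\ \sum t_i=T\}$ has exactly one stationary point, which is its minimizer.*

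In the excluded case, $J$ has infimum zero and no minimizer. The fixed-time problem is then solved uniquely by motion at constant velocity.

## II. Solving for Minimum Time

This section proves Theorem 1. Choose units so that $a_m=v_m=1$. Problem A is program (1) with the added requirement $y_i=1/t_i$, so the relaxation allows each leg to be stretched. We show that stretching a leg always costs time.

Stopping at every intermediate waypoint gives an admissible path, so a global minimizer exists by the Arzelà–Ascoli theorem. It suffices to show that any local minimizer is the unique solution of (1).

### A. Conditions at a local minimizer

Rescale each leg to $[0,1]$, treat the rate of time as an additional control, and stack the legs into one state vector, as in [16]. The maximum principle with state constraints [17, Ch. 9] then gives the following multipliers, not all zero:

- a number $h\ge0$ and a constant vector $\mu_i$ for each leg;
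- a nonnegative measure $\nu$ supported where $|v|=1$;
- a vector function $\lambda$ of bounded variation.

With $\ell=|\lambda|$, they satisfy on leg $i$

$$
d\lambda=-\mu_i\,dt+v\,d\nu,\qquad \langle\lambda,u\rangle=\ell,\qquad \ell+\langle\mu_i,v\rangle=h. \tag{2}
$$

The last two equations hold almost everywhere. All jumps of $\lambda$, including those at waypoints, come from atoms of $\nu$. At a free end $\lambda=0$, and on a closed path $\lambda$ is periodic.

Put $s=|v|$ and $m=\langle\lambda,v\rangle$. By (2),

$$
dm=(2\ell-h)\,dt+d\nu,\qquad (s^2)'=2m/\ell\quad\text{where }\ell>0. \tag{3}
$$

At a time when $s=1$, the second equation and the velocity bound force $m(t-)\ge0\ge m(t+)$. The first equation allows only upward jumps. Hence $\nu$ has no atoms, $m$ is continuous, and $m=0$ on the support of $\nu$. At a free end the same argument applies on one side, using $\lambda=0$.

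The marginal cost of stretching leg $i$ is $c_i=\langle\mu_i,d_i\rangle$. The next two subsections show that we may take $h=1$ and that every $c_i$ is positive.

### B. The end conditions are standard

Here $m(0)=m(T)$. If $h=0$, integrating (3) gives $\ell=0$ and $\nu=0$, and then every multiplier vanishes. We may therefore take $h=1$.

Wherever $m\ne0$, equation (3) gives

$$
(s^2+8m^2)'=\frac{2m\,(4\ell-1)^2}{\ell}.
$$

Consider an interval between two zeros of $m$ on which $m\neq0$. The quantity $s^2+8m^2$ is monotone there, and it is at most $1$ at both ends. For an open path, $m(0)=m(T)=0$. For a closed path, $m$ has a zero because the speed cannot be strictly monotone. Therefore

$$
s^2+8m^2\le1 \tag{4}
$$

at all times.

Let $\bar s$ and $\bar m$ be the averages of $s$ and $|m|$ over the two ends of leg $i$. By convexity they also satisfy (4). Integrating (2) and (3) over the leg gives

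$$
2c_i=2\int(1-\ell)\,dt=t_i-\int dm+\int d\nu\ \ge\ t_i-2\bar m .
$$

Suppose $c_i\le0$. Then $t_i\le2\bar m$. Since the speed is $1$-Lipschitz,

$$
|d_i|\le\bar s\,t_i+\tfrac14t_i^2\le2\bar m\bar s+\bar m^2\le K(\bar s^2+8\bar m^2)\le K .
$$

The third inequality holds because $K(8K-1)=1$. This contradicts the spacing condition, so $c_i>0$.

### C. An end velocity is prescribed

Let leg $i$ adjoin a prescribed end, so that $t_i\ge|d_i|\ge5$. Consider another admissible motion $\tilde v$ with the same duration and end velocities as this leg, and with displacement $\tilde d$. Integrating $d\langle\lambda,\tilde v-v\rangle$ over the leg gives

$$
\langle\mu_i,\tilde d-d_i\rangle=\int\langle\lambda,\tilde v'-u\rangle\,dt+\int\langle v,\tilde v-v\rangle\,d\nu\le0 .
$$

Every $\tilde d$ with $|\tilde d|\le1$ is attainable. Braking to rest, and accelerating from rest to the final velocity, each take time at most $1$ and distance at most $1/2$. The rest-to-rest move between them has length at most $2$ and takes time at most $3$. Any remaining time is spent waiting. Hence $c_i\ge|\mu_i|$.

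If $h=0$, then $c_i=-\int\ell\,dt$, so $\lambda=0$ on this leg. Thus $m$ vanishes at both ends of the path, and all multipliers vanish as in Section II-B. So again $h=1$. If $\mu_i=0$, then $\ell=1$, $|m|\le1$, and $dm\ge dt$ on the leg. This gives $t_i\le2$, which is false. Hence $c_i>0$.

Finally, $m$ has a zero on this leg. Otherwise $\lambda$ is affine and non-zero there, $u=\lambda/\ell$ turns through an angle of at most $\pi$, and $\langle u,v\rangle$ has constant sign. Then

$$
t_i=\int\langle u,\dot v\rangle\,dt=\big[\langle u,v\rangle\big]-\int\langle\dot u,v\rangle\,dt\le1+\pi<5,
$$

a contradiction. Every leg that does not adjoin a prescribed end therefore lies between two zeros of $m$, and the argument of Section II-B applies to it.

### D. The local minimizer is global

Take any feasible point of (1), with durations $\tilde t_i$ and total time $\tilde T$. Write its velocity as a function $\tilde v$ on $[0,T]$ by rescaling leg $i$ to duration $t_i$. Put $k_i=\tilde t_i/t_i$ and $z_i=t_iy_i\ge1/k_i$. On leg $i$ we have $|\tilde v'|\le k_i$ and $\int\tilde v=z_id_i$.

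The end conditions make the total change of $\langle\lambda,\tilde v-v\rangle$ zero. Since $\int\ell\,dt=t_i-c_i$ on leg $i$,

$$
\begin{aligned}
0&=\int\langle\lambda,\tilde v'-u\rangle\,dt-\sum_i(z_i-1)c_i+\int\langle v,\tilde v-v\rangle\,d\nu\\
&\le\sum_i(k_i-1)(t_i-c_i)-\sum_i(z_i-1)c_i .
\end{aligned}
$$

Rearranging gives

$$
\tilde T-T\ \ge\ \sum_i c_i\left[\frac{(k_i-1)^2}{k_i}+\Big(z_i-\frac1{k_i}\Big)\right]\ \ge\ 0. \tag{5}
$$

So the local minimizer solves (1).

If $\tilde T=T$, then $k_i=z_i=1$ for all $i$. Equality in the estimate also gives $\tilde v'=u$ almost everywhere on $\{\lambda\ne0\}$, and $\tilde v=v$ almost everywhere with respect to $\nu$. On $\{\lambda=0\}$ we have $m'=0$ almost everywhere, so by (3) the absolutely continuous part of $\nu$ has density $1$ there. Hence $\tilde v=v$, and so $\tilde v'=u$, almost everywhere on that set too. Thus $\tilde v-v$ is constant with zero integral, and $\tilde v=v$. This proves Theorem 1. ∎

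## III. Solving for Minimum Acceleration

This section proves Theorem 2. Without a spacing condition, a single leg can have an indefinite Hessian even at the optimum, as Section IV shows. We prove that the neighboring legs always compensate.

### A. Simplifying the problem

The function $E$ is homogeneous of degree $-3$, so rescaling time reduces the problem to $\gamma=1$. Let $v_i$ be the velocity at waypoint $i$. The best leg with given end states is a cubic. Hence $J(t)$ is the minimum, over the unconstrained $v_i$, of

$$
F(t,v)=\sum_{i=1}^n\left(t_i+\frac{|v_i-v_{i-1}|^2}{t_i}+\frac{3}{t_i}\Big|v_i+v_{i-1}-\frac{2d_i}{t_i}\Big|^2\right). \tag{6}
$$

This is a strictly convex quadratic in the velocities. So $J$ is smooth, its stationary points correspond to those of $F$, and its Hessian is a Schur complement of the Hessian of $F$.

Fix a stationary point of $F$. Stationarity in the velocities says that $u$ is continuous, vanishes at a free end, and is periodic on a closed path. On a cubic leg, $|u|^2-2\langle\dot u,v\rangle$ is constant, and stationarity in $t_i$ says that this constant is $1$. We can therefore define the continuous function

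$$
\varepsilon=\tfrac12(|u|^2-1)=\langle\dot u,v\rangle. \tag{7}
$$

Perturb $t_i$ to $t_i(1+\theta\rho_i)$ and $v_i$ to $v_i+\theta w_i$. Let $Q_i$ be the coefficient of $\theta^2$ in term $i$ of (6). We must show that $\sum Q_i>0$ for every non-zero perturbation.

To compute $Q_i$, label the ends of the leg $0$ and $1$, and divide its velocities and their perturbations by $t_i$. Put $j=u_1-u_0$. In these units,

$$
v_1=v_0+u_0+\tfrac12j,\qquad d_i/t_i^2=\tfrac12(v_0+v_1)-\tfrac1{12}j,\qquad \varepsilon_0=\langle j,v_0\rangle,\qquad\varepsilon_1=\langle j,v_1\rangle .
$$

Expanding (6) gives

$$
Q_i/t_i=|g_1-g_0|^2+3|g_0+g_1|^2+\rho_i^2\big(\tfrac16|j|^2-\varepsilon_0-\varepsilon_1\big), \tag{8}
$$

where $g_0=w_0+\rho_i(v_1-j/6)$ and $g_1=w_1+\rho_i(v_0-j/6)$. The last term can be negative only if $\varepsilon>0$ at an end of the leg.

### B. The tangential acceleration is bounded

When $v\ne0$, the subscript $\perp$ denotes the component orthogonal to $v$.

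**Lemma 3.** *Along a stationary path, $2\varepsilon\le|u-rv|^2$ for every real $r$. Wherever $\varepsilon>0$, we have $v\neq0$ and $2\varepsilon<|u_\perp|^2$.*

*Proof.* In this section put $m=\langle u,v\rangle$ and $G=|v|^2-m^2$. By (7), both are continuously differentiable, and

$$
m'=1+3\varepsilon,\qquad G'=-6m\varepsilon. \tag{9}
$$

Suppose $G<0$ and $m>0$ at some time. While these inequalities hold, $|u|>1$, so $\varepsilon>0$, $m$ increases, and $G$ decreases. They therefore persist, with $m'>1$. This contradicts $m(T)=0$ for an open path and periodicity for a closed path. Reversing time excludes $G<0$ with $m<0$.

Thus $G\ge0$, which says $|m|\le|v|$. It follows that

$$
|u-rv|^2\ge|u|^2-2|rv|+|rv|^2\ge|u|^2-1=2\varepsilon .
$$

If $\varepsilon>0$, then (7) shows that $v\ne0$ and that the time is not an end of an open path. Were $G=0$ there, we would have $m\ne0$ and $G'\ne0$, so $G$ would change sign. Hence $G>0$, which gives $|u_\perp|^2>|u|^2-1$. ∎

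### C. Sharing cost between adjacent legs

To each waypoint we assign a quadratic form $M$ that depends only on $v$ and $u$ there. If $\varepsilon\le0$, set $M=0$. If $\varepsilon>0$, put

$$
f=\frac v{|v|},\qquad \tau=\frac{2\varepsilon}{|u_\perp|^2}\in(0,1),\qquad \kappa=1+\frac{3\tau}{8(1-\tau)},
$$

and define

$$
M(w)=\frac{\tau}{|v|}\Big(\langle f,w\rangle\langle u_\perp,w\rangle-\kappa\,\langle f,u\rangle\,|w_\perp|^2\Big). \tag{10}
$$

We add this form to the leg after the waypoint and subtract it from the leg before. At the ends of an open path $\varepsilon\le0$, so $M=0$ there. Hence

$$
\sum_iQ_i=\sum_i\big(Q_i+M_{i-1}(w_{i-1})-M_i(w_i)\big). \tag{11}
$$

The following algebraic inequality is the core of the argument. Its proof is in the Appendix. Write $x^\pm=\max(\pm x,0)$.

**Lemma 4.** *Let $v,u,j\in\mathbb R^D$. Put $v_1=v+u+j/2$, $u_1=u+j$, $\varepsilon=\langle j,v\rangle$, and $\varepsilon_1=\langle j,v_1\rangle$. Suppose that $0<2\varepsilon<|u_\perp|^2$, and that $2\varepsilon_1\le|u_1-rv_1|^2$ for all real $r$. With $M$ given by (10),*

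$$
H=2\big|w+\rho(v+u+\tfrac13j)\big|^2+\rho^2\big(\tfrac1{12}|j|^2-\varepsilon+\varepsilon_1^-\big)+M(w)
$$

*is nonnegative for all $w$ and $\rho$, and is positive when $\rho\ne0$.*

Dividing both $v$ and $w$ by $t_i$ divides $M$ by $t_i$, which matches the scaling in (8). Also,

$$
|g_1-g_0|^2+3|g_0+g_1|^2\ge2|g_0|^2+2|g_1|^2 .
$$

So term $i$ on the right of (11) is at least $t_i(H_0+H_1)$, where, in the notation of (8),

$$
\begin{aligned}
H_0&=2|g_0|^2+\rho_i^2\big(\tfrac1{12}|j|^2-\varepsilon_0^++\varepsilon_1^-\big)+M_0(w_0),\\
H_1&=2|g_1|^2+\rho_i^2\big(\tfrac1{12}|j|^2-\varepsilon_1^++\varepsilon_0^-\big)-M_1(w_1).
\end{aligned}
$$

If $\varepsilon_0\le0$, then $H_0\ge\rho_i^2|j|^2/12$. If $\varepsilon_0>0$, then $H_0$ is the form in Lemma 4, whose hypotheses hold by Lemma 3. Reversing time changes the signs of $v$, $w$, $j$, and $M$, and exchanges $H_0$ with $H_1$. Therefore every term on the right of (11) is nonnegative, and term $i$ is positive unless $\rho_i=0$ or leg $i$ has constant acceleration.

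### D. The Hessian is positive definite

We first show that a leg of constant acceleration has non-zero velocity at both ends. By time reversal, suppose such a leg starts from rest. By (7), $|u|=1$ on it. At its far end, $v$ is a positive multiple of $u$, with $G=0$, $\varepsilon=0$, and $m>0$.

At the start of the next leg, $\varepsilon=\langle\dot u,v\rangle=0$, so $\varepsilon'=\langle\dot u,u\rangle=0$ as well. After a further time $\delta$ we thus have $\varepsilon=|\dot u|^2\delta^2/2$. By (9) and $G\ge0$, this forces $\dot u=0$. By induction, $m$ is positive and increasing on the rest of the path, which the end conditions forbid.

Now suppose $\sum Q_i=0$. By Section III-C, each leg has $\rho_i=0$ or $j=0$. The last term of (8) then vanishes on every leg, so $g_0=g_1=0$ on every leg. In the original variables,

$$
w_{i-1}=-\rho_iv_i,\qquad w_i=-\rho_iv_{i-1}. \tag{12}
$$

If some $\rho_i\ne0$, then leg $i$ has constant acceleration, so $w_{i-1}$ and $w_i$ are non-zero. By (12), the adjacent legs also have $\rho\neq0$. Continuing in this way, every leg has constant acceleration. Then $m'=1$ throughout, contradicting $m(0)=m(T)$.

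Hence all $\rho_i$ and all $w_i$ vanish. The Hessian of $F$, and therefore that of $J$, is positive definite at every stationary point.

### E. There is only one stationary point

The sublevel sets of $J$ are compact. To see this, suppose $J\le A$. Then $T\le A$, and any two velocities along the path differ by at most $\sqrt{TE}\le A$. If an end is at rest or the path is closed, the speed is at most $A$, so $t_i\ge|d_i|/A$. If both ends are free, the mean velocities $d_i/t_i$ stay within $A$ of one another. A sequence with some $t_i\to0$ would then force all the $d_i$ to have the same direction, which is excluded.

Every stationary point is an isolated local minimum. So each trajectory of the negative gradient flow of $J$ converges to a stationary point, and the basin of each stationary point is open. These disjoint basins cover the connected set $(0,\infty)^n$, so there is exactly one stationary point. It is the global minimizer.

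For fixed $T$, our assumptions give $E>0$. By Euler's identity, $t$ is stationary for $E$ on the simplex exactly when $\nabla E(t)=-(3E/T)(1,\dots,1)$. By homogeneity, this holds exactly when a positive multiple of $t$ is stationary for $J$. There is therefore one such $t$. It minimizes $E$ on the simplex because $J(ct)=cT+c^{-3}E(t)$ for $c>0$. This proves Theorem 2. ∎

## IV. Examples and Analysis

*The baserunner.* A runner starts from rest, touches bases 90 ft apart, and crosses home plate with free velocity. With $a_m=10$ ft/s², Theorem 1 applies to every speed limit up to 46 ft/s. For these limits, any locally optimal run is the unique fastest one.

*Constant thrusts.* Restricting (1) to $N$ constant thrusts of equal duration on each leg gives a second-order cone program with $O(nND)$ variables. Inequality (5) applies to each of its feasible points. It bounds the errors in the durations, and any stretching of the legs, in terms of the excess time $\tilde T-T$.

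*A spline with indefinite legs.* Take $\gamma=1$, free ends, and the waypoints

$$
\big(-\tfrac{548}{27},5\big),\quad\big(-\tfrac{37}{12},\tfrac23\big),\quad(0,0),\quad\big(\tfrac{37}{12},\tfrac23\big),\quad\big(\tfrac{548}{27},5\big).
$$

With durations $(\frac{13}3,1,1,\frac{13}3)$, the spline has velocity $(3,0)$ at the origin. Its accelerations at the five waypoints are $0$, $(-\frac12,0)$, $(0,2)$, $(\frac12,0)$, and $0$. Equation (7) holds on every leg, so Theorem 2 identifies this as the global optimum. On the two middle legs, the last term of (8) equals $-\frac5{12}\rho_i^2$. Neither of these legs is locally convex by itself.

*Local solvers and replanning.* Under the hypotheses of Theorem 2, any iteration that does not increase $J$, and whose limit points are stationary, converges to the global optimum from every starting guess. By the implicit function theorem, the optimal durations are real-analytic functions of the waypoints. The optimal spline therefore cannot jump when the waypoints move.

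## V. Conclusion

Under the standard end conditions, time allocation for minimum-acceleration splines has one stationary point, for any number of waypoints in any dimension, apart from the straight-line case excluded in Theorem 2. The minimum-time problem with $L_2$ velocity and acceleration bounds is equivalent to a convex program when the waypoints are a braking radius apart.

We do not claim that the constants in Theorem 1 are sharp, and we prove nothing about minimum-time paths through closer waypoints. Theorem 2 does not cover prescribed non-zero end velocities, because Lemma 3 depends on the end conditions. Adding a velocity bound to Theorem 2 is a natural next step.

## Appendix: Proof of Lemma 4

### A. Reducing the inequality

By homogeneity and continuity, it suffices to prove $H>0$ for $\rho=1$. Scaling $v,u,j,w$ together preserves the hypotheses and $\tau$, so we may assume that $e=u_\perp$ is a unit vector. Write

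$$
v=sf,\qquad u=af+e,\qquad j=\beta f+y,\qquad w=w_ff-\omega,
$$

with $y,\omega\perp f$. Then $\tau=2\varepsilon=2s\beta$, and $\beta>0$. Define

$$
\sigma=1-\tau,\qquad k=2a\beta+\tfrac23\beta^2,\qquad z=\omega-e,\qquad\alpha=\langle e,\omega\rangle,\qquad P=\alpha-\kappa|\omega|^2,
$$

$$
R=2\big|z-\tfrac13y\big|^2+\tfrac1{12}|y|^2=2|z|^2-\tfrac43\langle z,y\rangle+\tfrac{11}{36}|y|^2 .
$$

Minimizing over $y$ gives $R\ge\frac6{11}|z|^2\ge\frac12|z|^2$.

In these variables, $M(w)=-2\beta\alpha w_f-2a\beta\kappa|\omega|^2$. The terms of $H$ that contain $w_f$ satisfy

$$
2\big(w_f+s+a+\tfrac13\beta\big)^2-2\beta\alpha w_f\ \ge\ (\tau+k)\alpha-\tfrac12\beta^2\alpha^2 .
$$

Since $\kappa|\omega|^2\ge\alpha^2$, it follows that

$$
H\ \ge\ R+\tau\big(\alpha-\tfrac12\big)+kP+\varepsilon_1^-+\beta^2\big(\tfrac1{12}+\tfrac16\alpha^2\big). \tag{13}
$$

We also have

$$
2\varepsilon_1=\tau+k+\tfrac13\beta^2+2\langle e,y\rangle+|y|^2. \tag{14}
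$$

There are two cases, depending on the sign of $P$.

### B. $P$ is positive

Here $\alpha>0$ and

$$
P\le\frac1{4\kappa}=\frac{2\sigma}{3+5\sigma}\le\frac14. \tag{15}
$$

Use (14) to eliminate $k$ from (13). By (15), $2P\varepsilon_1+\varepsilon_1^-\ge0$ and $\frac1{12}+\frac16\alpha^2-\frac13P>0$. With $q=\alpha-P=\kappa|\omega|^2\ge0$, we obtain $H>X$, where

$$
X=R-P\big(2\langle e,y\rangle+|y|^2\big)+\tau\big(q-\tfrac12\big).
$$

Minimizing over $y$ gives $(\frac{11}{36}-P)X\ge S$, where

$$
S=\big(\tfrac16-2P\big)|z|^2-\tfrac43P\langle e,z\rangle-P^2+\tau\big(\tfrac{11}{36}-P\big)\big(q-\tfrac12\big). \tag{16}
$$

**Suppose $q\le\frac12$.** Substitute $\langle e,z\rangle=P+q-1$ and $|z|^2=1-2P+(\kappa^{-1}-2)q$ into (16). The result is affine in $q$, so it suffices to check $q=0$ and $q=\frac12$.

At $q=0$,

$$
S=\tfrac1{72}-\tfrac12P+\tfrac53P^2+\sigma\big(\tfrac{11}{72}-\tfrac12P\big).
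$$

By (15), $\sigma\ge3P/(2-5P)$. Therefore

$$
36(2-5P)S\ \ge\ 1-22P+156P^2-300P^3=(1-10P)^2(1-3P)+P(1-4P)\ \ge\ 0 .
$$

At $q=\frac12$,

$$
S=\tfrac1{12}\kappa^{-1}+\big(\tfrac13-\kappa^{-1}\big)P+\tfrac53P^2 .
$$

This is affine in $\kappa^{-1}\in(0,1]$. It is positive at $\kappa^{-1}=0$. At $\kappa^{-1}=1$ it is a quadratic in $P$ with discriminant $-1/9$, so it is positive there too. Thus $X\ge0$.

**Suppose $q>\frac12$.** It suffices to show that $R-P(2\langle e,y\rangle+|y|^2)\ge0$. For fixed $z$ and $y$, this expression is affine in $P$ and nonnegative at $P=0$. Our $P$ is at most $P_*=\alpha-|\omega|^2\le\frac14$, so it remains to check $P_*$. Since $\langle e,z\rangle=-P_*-|z|^2$, the first three terms of (16), evaluated at $P_*$, equal

$$
\big(\tfrac16-\tfrac23P_*\big)|z|^2+\tfrac13P_*^2\ \ge\ 0 .
$$

So again $X\ge0$, and $H>0$.

### C. $P$ is not positive

If $k\le0$, then $kP\ge0$ and

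$$
R+\tau\big(\alpha-\tfrac12\big)\ge\tau\big(\tfrac12|z|^2+\alpha-\tfrac12\big)=\tfrac12\tau|\omega|^2 .
$$

So (13) gives $H>0$.

Now let $k>0$. This case uses the hypothesis at the far end of the leg. Put $W=k+\tau$, $b=\beta^2/3$, and $V=e+y/2$. The $f$-components of $u_1$ and $v_1$ are $(k+4b)/(2\beta)$ and $(W+b)/(2\beta)$. Their remaining components are $2V-e$ and $V$. By (14), the hypothesis reads

$$
W+b-1+r(4-r)|V|^2-2r\langle e,V\rangle\ \le\ \frac{\big(k+4b-r(W+b)\big)^2}{4\beta^2}. \tag{17}
$$

First take $r=(k+4b)/(W+b)\in(0,4)$. The right side of (17) vanishes, and the two terms in $V$ sum to at least $-r/(4-r)$. Thus $(4-r)(W+b)\le4$, which is $3k+4\tau\le4$. Consequently

$$
x:=k/\sigma\le\tfrac43,\qquad W\le\tfrac43 .
$$

Next take $r=k/W\in(0,1)$. The right side of (17) is at most $4\beta^2/9$. Put

$$
\Gamma=3|V|^2-2\langle e,V\rangle=1+2\langle e,y\rangle+\tfrac34|y|^2 .
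$$

Then $W-1+r\Gamma\le\beta^2/9$. Multiplying by $W$ gives

$$
C:=W(W-1)+k\Gamma\le\tfrac4{27}\beta^2. \tag{18}
$$

Choose $\xi=\frac14$ if $x\le\frac23$, and $\xi=\frac12$ otherwise. We claim that

$$
R+\tau\big(\alpha-\tfrac12\big)+kP+\xi C\ge0. \tag{19}
$$

Together with (13) and (18), this gives $H\ge(\frac1{12}-\frac2{27})\beta^2>0$.

Using $\sigma+\tau=1$ and $k\kappa=x(\sigma+\frac38\tau)$, the left side of (19) equals $\sigma^2F_1+\sigma\tau F_2+\tau^2F_3$, where

$$
\begin{aligned}
F_1&=R-x\big(\langle e,z\rangle+|z|^2\big)+\xi x(x-1+\Gamma),\\
F_3&=R+\alpha-\tfrac12-\tfrac38x|\omega|^2,\\
F_2&=R-x\big(\langle e,z\rangle+|z|^2\big)+F_3+\xi(x-1+x\Gamma).
\end{aligned}
$$

We show that each is nonnegative. Since $x\le\frac43$, we have $F_3\ge R-\frac12|z|^2\ge0$.

For $F_1$, completing a square gives

$$
\begin{aligned}
\xi=\tfrac14:\quad F_1&=\tfrac14|xe-2z+y|^2+(1-x)|z|^2-\tfrac13\langle z,y\rangle+\big(\tfrac1{18}+\tfrac3{16}x\big)|y|^2,\\
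\xi=\tfrac12:\quad F_1&=\tfrac12|xe-z+y|^2+\big(\tfrac32-x\big)|z|^2-\tfrac13\langle z,y\rangle+\big(\tfrac38x-\tfrac7{36}\big)|y|^2 .
\end{aligned}
$$

The terms after the first square are affine in $x$, so it suffices to check the four endpoints

$$
(\xi,x)=\big(\tfrac14,0\big),\quad\big(\tfrac14,\tfrac23\big),\quad\big(\tfrac12,\tfrac23\big),\quad\big(\tfrac12,\tfrac43\big).
$$

At these points the coefficients of $|z|^2$ and $|y|^2$ are positive, with products $\frac1{18}$, $\frac{13}{216}$, $\frac5{108}$, and $\frac{11}{216}$. Each product exceeds $\frac1{36}$, so $F_1\ge0$.

Finally,

$$
\begin{aligned}
F_2={}&\big(4-\tfrac{11}8x\big)|z|^2-\tfrac83\langle z,y\rangle+\big(\tfrac{11}{18}+\tfrac34\xi x\big)|y|^2\\
&+\big(1-\tfrac74x\big)\langle e,z\rangle+2\xi x\langle e,y\rangle+\big(\tfrac12-\xi-\tfrac38x+2\xi x\big)|e|^2 .
\end{aligned}
$$

This is also affine in $x$. At the same four endpoints, the matrices of $72F_2$ in the variables $(z,y,e)$ are

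$$
\begin{pmatrix}288&-96&36\\-96&44&0\\36&0&18\end{pmatrix},\quad
\begin{pmatrix}222&-96&-6\\-96&53&12\\-6&12&24\end{pmatrix},\quad
\begin{pmatrix}222&-96&-6\\-96&62&24\\-6&24&30\end{pmatrix},\quad
\begin{pmatrix}156&-96&-48\\-96&80&48\\-48&48&60\end{pmatrix}.
$$

Their leading $2\times2$ minors are $3456$, $2550$, $4548$, and $3264$. Their determinants are $5184$, $41148$, $33984$, and $94464$. All four are positive definite, so $F_2\ge0$. This proves (19) and the lemma. ∎
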